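# Firing-rate splitting despite uniform contraction in a population of stochastic map neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the strong electrical coupling behind mean-field descriptions of Courbage–Nekorkin–Vdovin map neurons keeps the neurons together. We prove that it can fail to do so even when every infinitesimal difference between neurons contracts at every step. The result holds at unit coupling, for a small discontinuity $\beta$, a small recovery rate $\epsilon$, an interval of the excitability parameter near the firing threshold, and bounded noise of intensity $\sigma\le\beta\epsilon^2$. Suppose the recovery variable is lowered in a small fraction of the neurons. With high probability, a perturbation much smaller than $\beta\epsilon$ decays, whereas a small perturbation much larger than $\beta\epsilon$ grows exponentially to order $\beta$. The perturbed neurons then fire faster than the rest, for a time at least of order $\min(\beta/\sigma,e^{\mathrm{const}/\epsilon})$. These estimates are uniform in the population size. At each fixed large size, noise as weak as $\beta e^{-\mathrm{const}/\epsilon}$ produces the same splitting from exact synchrony, with probability bounded below independently of $\epsilon$ and $\sigma$.

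---

Macroscopic descriptions of neural populations often rest on the premise that identical, strongly coupled cells behave alike. Their states then form a narrow cloud, which a few moments can track [1]. Franović, Maslennikov, Bačić and Nekorkin [2] carried out this program for the map neuron of [3], which has a fast potential, a slow recovery variable and a discontinuous reset. They replaced the cloud by one Gaussian and found good agreement with simulations at weak noise. Synchronization of pairs of such neurons was studied in [4].

The standard test of the premise is the sign of the transverse Lyapunov exponents [5], and it has known limitations. Weak noise causes intermittent desynchronization when there are episodes of transverse expansion [6,7]. For discontinuous maps, simulations show that finite perturbations can survive negative exponents, notably by spreading through a lattice [8,9]. Unbalanced clusters and solitary states also occur in FitzHugh–Nagumo ensembles [10]. The closest rigorous result known to us is that of De Simoi, Liverani, Poquet and Volk [11], who exhibit a smooth fast–slow map whose averaged dynamics has a sink although the central exponent is positive. We know of no earlier proof that a uniformly contracting synchronous state can be exponentially unstable to perturbations whose size vanishes with the slow rate.

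For the population of [2], we ask (i) whether contraction protects synchrony against small perturbations, (ii) whether the neurons must share one firing rate, and (iii) whether weak noise must leave them together. All three answers are negative in the regime described in the abstract.

The mechanism is as follows. A neuron with a slightly lower recovery variable sits slightly above the others and occasionally fires one step early. The coupling then drags it back over the threshold, so it fires twice. The additional reset lowers its mean potential, which lowers its recovery variable further. The derivative of the map does not register this feedback.

Section I introduces the model. Section II derives a deterministic inequality expressing the feedback, and Section III estimates how often it acts. Section IV states and proves the two theorems, and Section V discusses their scope. The facts needed about a single neuron are proved in the Appendix.

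## I. Population model and local dynamics

The population of [2] evolves by

$$
\begin{aligned}
x_{i,n+1}&=x_{i,n}+G(x_{i,n})-\beta H(x_{i,n}-d)-y_{i,n}+c(X_n-x_{i,n})+\sigma\xi_{i,n},\\
y_{i,n+1}&=y_{i,n}+\epsilon(x_{i,n}-J),\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $X_n$ is the mean potential, $G(x)=x(x-a)(1-x)$ and $H=\mathbf 1_{[0,\infty)}$. As in [2], $a=0.1$, $d=0.45$ and $c=1$. A neuron *fires* when $x\ge d$. The $\xi_{i,n}$ are independent and identically distributed, with $|\xi|\le1$. Both events $\xi\ge\frac12$ and $\xi\le-\frac12$ have positive probability.

Put

$$v_i=\frac{x_i-d}{\beta},\qquad b_i=\frac{G(d)-y_i}{\beta},\qquad j=\frac{J-d}{\beta},\qquad s=\frac\sigma\beta .$$

We call $b_i$ the *bias*. With $m$ the mean of the $v_i$, and primes denoting the next step,

$$v_i'=m+gv_i-\tfrac\beta4v_i^2-\beta^2v_i^3+b_i-H(v_i)+s\xi_i,\qquad b_i'=b_i-\epsilon(v_i-j).\tag{2}$$

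Throughout, $s\le\epsilon^2$ and

$$g=G'(d)=0.2825,\qquad q=1+g,\qquad w=\frac1{1-g}=1.3937\ldots$$

For two neurons $e,l$, write $u=v_e-v_l$, $h=b_e-b_l$ and $\delta=H(v_e)-H(v_l)$. A step with $\delta\ne0$ is a *mismatch*. Then

$$u_{n+1}=g_nu_n+h_n-\delta_n+f_n,\qquad h_{n+1}=h_n-\epsilon u_n,\tag{3}$$

where $|f_n|\le2s$. For bounded potentials, $g_n=g-\frac\beta4S_n+O(\beta^2)$ with $S=v_e+v_l$.

**Lemma 1.** *Let $\zeta=u-wh$ and $D=\max(|\zeta|,|h|)$. If $\beta,\epsilon$ are small and $|v_e|,|v_l|\le7$, then*

$$D_{n+1}\le\max\{(1-\epsilon/3)D_n,\ D_n/3+|\delta_n|+2s\}.$$

*Proof.* By (3), $\zeta_{n+1}=g_n\zeta_n+(g_n-g)wh_n+\epsilon wu_n-\delta_n+f_n$. Hence

$$|\zeta_{n+1}|\le0.3|\zeta_n|+O(\beta+\epsilon)|h_n|+|\delta_n|+2s.\tag{4}$$

Also $h_{n+1}=(1-\epsilon w)h_n-\epsilon\zeta_n$, and $w-1>1/3$. ∎

The linearized equations have $\delta=f=0$. Thus infinitesimal transverse perturbations contract by $1-\epsilon/3$ at every step, in a fixed norm.

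At $\beta=\epsilon=s=0$, synchronous motion of (2) follows

$$F_b(v)=qv+b-H(v).$$

For $b\in[0.295,0.3015]$, this map sends $[-0.72,0.32]$ into $[b-1,b]$. We use two classical facts.

- An expanding piecewise affine interval map with one discontinuity has a unique invariant probability density [12].
- The Cesàro averages of its transfer operator $\mathcal P$ converge to the projection onto that density, in operator norm on functions of bounded variation [13].

In particular, Lebesgue-almost every orbit is equidistributed with respect to that density. Let $M(b)$ be its mean. Let $z_n^-$ and $z_n^+$ be the two orbits of the discontinuity, starting at $z_1^-=b$ and $z_1^+=b-1$.

**Lemma 2.** *There is an irrational $b_0\in(0.295,0.3015)$ such that $F=F_{b_0}$ has these properties.*

*(a) All $z_n^\pm$ are irrational. The invariant density is continuous at $0$, with value $1/Z$, where $0.79\le Z\le1.379$.*

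*(b) Every neighborhood of $b_0$ contains $b_-<b_+$ with $M(b_-)<M(b_+)$.*

*(c) The set $\mathcal B=\{v\in[0,0.01]:|F^kv|>0.3^{k-2}\text{ for all }k\ge3\}$ has positive invariant measure.*

The proof is in the Appendix. By (a), the number

$$\Lambda_0=w\left(\frac wZ-1\right)\tag{5}$$

lies in $(0.014,1.1)$.

## II. Derivation of the balance between two groups

Divide the neurons into a set $E$, of relative size $p$, and its complement. From now on $e\in E$ and $l\notin E$. The initial state is

$$v_{i,0}=\omega,\qquad b_{i,0}=b_*+h_0\mathbf 1_E(i),\qquad 0\le h_0\le h_*,\tag{6}$$

where $\omega$ is uniform on $[-\frac12,0]$ and independent of the noise. The constants $b_*$ and $h_*\le10^{-4}$ are chosen below.

Let $\mathcal F_n$ be generated by the noise and the firing patterns before time $n$. Let $\Gamma_n$ be the set of states at time $n$ arising from the values of $\omega$ compatible with $\mathcal F_n$. Fix a small $r>0$. The population is *intact* at time $n$ if each group has fired in unison before $n$, and $|b_l-b_0|\le2r$ on $\Gamma_k$ for every $k\le n$.

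The notation $o(1)$ refers to the limit $\beta+\epsilon+p+r+h_*\to0$, uniformly in $N$ and in the noise. Constants $C$ depend only on $b_0$.

While the population is intact, induction using Lemma 1 gives $D\le4s$ within each group and $D\le2$ between them. It also gives $m=v_l+O(p+s)$, and hence

$$|h|\le2,\qquad |u|\le5,\qquad v_{l,n+1}=F(v_{l,n})+o(1).\tag{7}$$

In particular, $v_l$ stays within $o(1)$ of $[b_0-1,b_0]$.

Call $t$ an *extra spike* if $\delta_t=1$ and $\delta_{t-1}\ne-1$. The next lemma says that extra spikes increase $h$, and that the other mismatches cannot undo the gain.

**Lemma 3.** *Suppose the population is intact and $|h|\le10^{-3}$ on $[n_0,n_1]$. Then $|u|\le1.01$ there. If $[n_0,n_1)$ contains $\mathcal N$ extra spikes, then*

$$h_{n_1}\ge h_{n_0}+\epsilon(w-o(1))\mathcal N-\epsilon(w+o(1))\sum_{n=n_0}^{n_1-1}(|h_n|+2s)-4\epsilon(|u_{n_0}|+|u_{n_1}|).\tag{8}$$

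*Proof.* A nonzero $\delta$ has the sign of $u$, so $|u'|\le\max(1,0.3|u|)+|h|+2s$. Apply this over the two preceding steps, or from $u_0=0$, noting that $|h'-h|\le5\epsilon$. This gives $|u|\le1.01$.

Suppose $\delta_t=-1$. Then $v_{l,t}\ge0$, so

$$v_{l,t+1}\le(q+1)b_0-1+o(1)<0,\qquad v_{e,t+1}\ge b_0-1.01g-10^{-3}-o(1)>0.$$

Thus every $-1$ is followed by $+1$. Moreover $u_{t+1}\ge0.7$ and $u_{t+2}\le-0.7$.

For $n\ge n_1$, replace $S_n$ by $-4$ and $g_n$ by $g+\beta$. Set

$$w_n=1+g_n+g_ng_{n+1}+\dots=w+O(\beta).$$

Since $w_n=1+g_nw_{n+1}$, summing (3) gives

$$h_{n_1}-h_{n_0}=\epsilon(w_{n_1}u_{n_1}-w_{n_0}u_{n_0})+\epsilon\sum_{n=n_0}^{n_1-1}w_{n+1}(\delta_n-h_n-f_n).$$

A pair $(\delta_t,\delta_{t+1})=(-1,1)$ contributes to $\sum w_{n+1}\delta_n$ the amount

$$w_{t+2}-w_{t+1}=\sum_{k\ge2}(g_{t+k}-g_{t+1})\prod_{i=2}^{k-1}g_{t+i}=\frac\beta4\sum_{k\ge2}g^{k-2}(S_{t+1}-S_{t+k})+O(\beta^2).$$

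Now $S=2v_l+u$, and $v_l$ increases by at most $0.31$ per step. Therefore $S_{t+1}-S_{t+2}\ge0.78$, and $S_{t+1}-S_{t+k}\ge-0.31-0.62(k-1)$ for $k\ge3$. These bounds also hold for the replaced values. The last sum is thus at least

$$0.78-\frac{0.93g}{1-g}-\frac{0.62g}{(1-g)^2}>0.07,$$

so every pair contributes a nonnegative amount when $\beta$ is small.

The only possible unpaired $-1$ is at $n_1-1$. In that case $|u_{n_1}|\ge0.7$, and the last term of (8) absorbs it. ∎

This explains (5). Long after a mismatch, $u\approx wh$. An extra spike occurs when $v_l\in[-u,0)$, which should have frequency $wh/Z$. Inequality (8) would then give a drift of at least $\epsilon\Lambda_0h$. The next section proves the required frequency bound, down to $h$ of order $\epsilon$.

## III. Analysis of the firing statistics

We use expanding curves with nearly uniform densities, known as standard pairs; see [11,14] for the method.

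**Lemma 4.** *While the population is intact, $\Gamma_n$ is a curve parametrized by $v_l$ in an interval $I_n$. Along it,*

$$\partial v_i=1+o(1),\qquad |\partial b_i|\le5\epsilon,\qquad \partial h=o(\epsilon).$$

*Given $\mathcal F_n$, the density of $v_l$ is $(1+o(1))/|I_n|$. Put $V_n=2/|I_n|\ge1$, and $V_n=0$ once intactness is lost. There is $\theta<1$, depending only on $b_0$, such that*

$$\mathbb E[V_{n+k}\mid\mathcal F_n]\le C(\theta^kV_n+1).\tag{9}$$

*Proof.* Differentiating (2) under the stated bounds gives

$$\partial v_l'=q+o(1),\qquad\partial(v_i'-v_l')=g(\partial v_i-1)+O(\beta+\epsilon),\qquad\partial b_i'=\partial b_i-\epsilon\,\partial v_i .$$

Division by $\partial v_l'$ preserves these bounds. All potentials increase along the curve, so each firing pattern selects a subarc.

Let $B_v=\max|\partial^2v_i|$ and $B_b=\max|\partial^2b_i|$. A second differentiation gives

$$B_v'\le0.2B_v+2B_b+C\beta,\qquad B_b'\le0.7B_b+C\epsilon(B_v+\beta).$$

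Hence both are $O(\beta)$. Preimages of $I_n$ shrink geometrically, so the total distortion is $1+O(\beta)$.

For (9), fix the future noise. Each subarc that is intact after $k$ steps contributes $(1+o(1))q^{-k}V_n$ to the expectation. We claim that for fixed $k$, a sufficiently short curve has at most $2(k+1)$ such subarcs when the parameters are small.

Otherwise, compactness yields more than $2(k+1)$ itineraries from one point for the limiting system

$$v_l'=F(v_l),\qquad u'=gu+h-\delta,\qquad h'=h,$$

where either symbol is allowed at the threshold. By Lemma 2(a), $v_l$ meets the threshold at most once, so it has at most two itineraries. Fix one. Since $g<\frac12$, distinct itineraries of $e$ give distinct values of $u$. At each step at most one of them lies on the threshold and branches. There are therefore at most $k+1$ of them, a contradiction.

Choose $k$ with $2(k+1)q^{-k}<\frac12$. Curves that are not short have bounded $V_n$ and at most $4^k$ subarcs. Iteration proves (9). ∎

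Once $r$ is fixed, choose $b_\pm$ as in Lemma 2(b), within $r/2$ of $b_0$. Set $b_*=b_-$, and let $\mathcal J$ be the open middle third of $(M(b_-),M(b_+))$.

**Lemma 5.** *There are $r',\kappa>0$ such that the following holds for $j\in\mathcal J$ and sufficiently small $\beta,p,\epsilon$. Suppose the population is intact at a stopping time $t$, with $b_l$ within $2r'$ of $[b_-,b_+]$. Outside an event of conditional probability at most*

$$C(V_t+n)(s+e^{-\kappa/\epsilon}),$$

*it stays intact until $t+n$, and the distance of $b_l$ from $[b_-,b_+]$ exceeds its initial value by at most $r'$.*

*Proof.* A group can split at time $k$ only if $|v_l|\le Cs$ or $|v_e|\le Cs$. This has conditional probability at most $CsV_k$. Summing with (9) gives the first term.

Let $\bar b_n$ be the value of $b_l$ at the midpoint of $\Gamma_n$. Suppose $\bar b_n\in[b_+,b_++4r']$, where $4r'<r$. For large $T'$, the variable

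$$Y=\frac{\bar b_{n+T'}-\bar b_n}{\epsilon T'}=j-\frac1{T'}\sum_{k<T'}v_{l,n+k}+O(1/T')$$

satisfies $|Y|\le2$. Put $\kappa_1=(M(b_+)-M(b_-))/6$. By (9), $\mathbb E[V_{n+T'}\mid\mathcal F_n]\le C_1V_n$ with $C_1$ independent of $T'$. Choose $\vartheta$ with $C_1e^{-2\vartheta\kappa_1}\le\frac12$.

For $L'$ and $T'$ large, $V_n>L'$ implies $\mathbb E[V_{n+T'}\mid\mathcal F_n]\le e^{-4\vartheta}V_n$. If instead $V_n\le L'$, we can arrange

$$\mathbb P(Y>-\kappa_1,\ \text{intact}\mid\mathcal F_n)\le e^{-4\vartheta}/(2C_1).$$

To do so, first enlarge $T'$ using the ergodic theorem for $F_{b_+}$. Then decrease $r',\beta,p,\epsilon$, so that $v_l$ follows $F_{b_+}$ for $T'$ steps outside a set of starting points of arbitrarily small measure.

In both cases, Cauchy–Schwarz shows that $V^{1/2}\exp(\vartheta\bar b/(\epsilon T'))$, sampled every $T'$ steps, is a supermartingale while $\bar b$ is in this zone. An ascent by $r'/2$ within the zone, starting at time $k$, thus has conditional probability at most $V_ke^{-\kappa/\epsilon}$. The zone below $b_-$ is treated symmetrically. Sum over $k$ using (9). ∎

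The remaining constants are chosen in this order: $\eta$ small; then $K,n_*,L,T$ large; then $r,h_*$ small; then the constants of Lemma 5; and finally the bounds on $\beta,p,\epsilon$. We decrease $\kappa$ when needed.

A *run at level* $A\in[\epsilon,2h_*]$ starts at a stopping time. It lasts while the population is intact and $|h|\le A$ on $\Gamma_n$. Let $k_n$ count the consecutive steps without mismatch immediately before $n$, within the run. Equations (3) and (4) give

$$|u_n|\le2\cdot0.3^{k_n}+2A,\qquad |u_n-wh_n|\le2\cdot0.3^{k_n}+o(A).\tag{10}$$

Put $\rho_n=\max(0.6^{k_n},A)$ and divide the run into blocks of $T$ steps. A block is *good* if $V\le L$ and $\rho\le LA$ at its start, and *bad* otherwise.

**Lemma 6.** *For a run starting at $t$, the conditional probability that it lasts $k$ blocks, at least $\eta k$ of them bad, is at most $(V_t/\epsilon)^{1/4}e^{-k}$.*

*Proof.* We condition on the start of a block. All events below are restricted to the run.

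*Step 1: two bounds on mismatches.* A first mismatch $i$ steps into the block requires $|v_l|\le2\cdot0.6^i\rho+2A$. Summing with (9),

$$\mathbb P(\text{mismatch in the block})\le C(\rho V+TA).\tag{11}$$

We also claim that, for large $T$,

$$V\le L\quad\Longrightarrow\quad\mathbb P(\text{mismatch in the second half of the block})\le1/L.\tag{12}$$

By Lemma 2(c), almost every $F$-orbit visits $\mathcal B$. So, outside an event of probability $1/L$, the potential $v_l$ follows within $o(1)$, throughout the block, an orbit that visits $\mathcal B$ at a time $\tau$ in the first quarter.

Neuron $l$ is then silent at $\tau+1$, and $v_{l,\tau+2}<-0.5$. If $\delta_{\tau+1}=1$, then $u_{\tau+2}<0$. Otherwise $|u_{\tau+2}|<0.3$. Either way $\delta_{\tau+2}=0$. Inductively, for $i\ge3$ and until the block ends,

$$|u_{\tau+i}|\le1.01g^{i-2}+o(1)<0.3^{i-2}-o(1)\le|v_{l,\tau+i}|.$$

No further mismatch occurs, which proves (12).

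*Step 2: a Lyapunov function.* Put

$$\mu=\min(1,\rho V)\ge A,\qquad W=(V\mu/A)^{1/4}\ge1,$$

and set both to zero after the run ends. In this step, primes denote the end of the block. By Cauchy–Schwarz and Jensen,

$$\frac{\mathbb EW'}W\le R^{1/4}Q^{1/2},\qquad R=\frac{\mathbb EV'}V\le C(\theta^T+1/V),\qquad Q=\mathbb E\sqrt{\mu'/\mu}.$$

If $\mu=1$, then $Q\le1$. Otherwise, separating the event in (11),

$$Q\le C\sqrt\mu+CT\sqrt A+C\sqrt{0.6^T+A/\rho}.$$

Since $T\sqrt A=o(1)$, we always have $\mathbb EW'\le CW$. A bad block falls into one of three cases, in which we take $T$ large in terms of $L$.

- If $V>L$, then $R\le C/L$.
- If $V\le L$, $\rho>LA$ and $\mu\le1/L$, then $Q\le CL^{-1/2}$.
- If $V\le L$ and $\mu>1/L$, then (12) gives $\mathbb E\sqrt{\mu'}\le1/L+\sqrt{CL\max(0.6^{T/2},A)}\le2/L$. Hence $Q\le2L^{-1/2}$.

In each case $\mathbb EW'\le CL^{-1/4}W$. Therefore $WC^{-k}L^{(\text{number of bad blocks})/4}$, evaluated after $k$ blocks, is a supermartingale. Choose $L$ with $CL^{-\eta/4}\le e^{-1}$ and apply Markov's inequality. ∎

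**Lemma 7.** *Suppose a good block starts with $h\ge B'\ge A/(K+2)$ on $\Gamma_n$. With conditional probability at least $(1-\eta)TwB'/Z$, the block contains an extra spike or the run ends in it.*

*Proof.* Shorten $I_n$ by about $\eta|I_n|/8$ at each end, obtaining an interval $I'$ whose endpoints are not preimages of $0$. By Lemma 2(a), each $\mathcal P^k\mathbf 1_{I'}$ is continuous at $0$. Since $|I'|\ge1/L$, convergence in bounded variation gives, for large $T$,

$$\sum_{k<T}\ \sum_{v\in I':\,F^kv=0}q^{-k}=\sum_{k<T}(\mathcal P^k\mathbf 1_{I'})(0)\ge(1-\eta/2)\frac{T|I_n|}Z.\tag{13}$$

Each of these finitely many preimages reaches $0$ exactly once. They therefore have disjoint neighborhoods in $\Gamma_n$, each mapped without mismatch across $v_l=0$ at its time $k$, with derivative $(1+o(1))q^k$.

The block is good, so $0.3^{k_n}\le L^2A^2=o(A)$. By (10), $u\ge(1-o(1))wB'$ on arrival. An extra spike occurs when $-u\le v_l<0$. Summing these probabilities by (13) proves the lemma. ∎

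## IV. Response to perturbations and to noise

Define the separation of the two groups by

$$\Delta_t(E)=\min_{i\in E}b_{i,t}-\max_{i\notin E}b_{i,t}.$$

In the original variables, $\beta\Delta_t$ is the gap between their recovery variables.

**Theorem 1.** *Let $a=0.1$, $d=0.45$, $c=1$ and $0<\Lambda<\Lambda_0$. There are a number $b_*$, a nonempty open interval $\mathcal J$, and positive constants $\beta_*,\epsilon_*,p_*,h_*,\kappa,C_*$ with the following property. Assume*

$$j\in\mathcal J,\qquad 0<\beta\le\beta_*,\qquad0<\epsilon\le\epsilon_*,\qquad0\le s\le\epsilon^2 .$$

*Take any $N$ and $E$ with $1\le|E|\le p_*N$, and start from (6). For $n\ge1$, put $\mathcal R_n=C_*n(s+e^{-\kappa/\epsilon})$.*

*(a) With probability at least $1-C_*h_0/\epsilon-\mathcal R_n$, all neurons fire together before time $n$. Their states at each time $t\le n$ then differ by at most $C_*(h_0e^{-\epsilon t/3}+s)$.*

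*(b) With probability at least $1-C_*e^{-\kappa h_0/\epsilon}-\mathcal R_n$, the population is intact at time $n$ and*

$$\Delta_t(E)\ge\tfrac12\min(h_0e^{\Lambda\epsilon t},h_*)\qquad\text{for all }t\le n.$$

*(c) Consider any time interval of length at least $C_*/\epsilon$ on which the population is intact and $\Delta_t(E)\ge h_*/2$. On it, the firing rate of each neuron in $E$ exceeds that of each neuron outside $E$ by at least $h_*/4$.*

*Proof.* (a) Until the first mismatch, Lemma 1 gives $D_t\le\max(wh_0e^{-\epsilon t/3},4s)$. By Lemma 4, a first mismatch at time $t$ in an intact population has probability at most $C(h_0e^{-\epsilon t/3}+s)$. Sum over $t$ and apply Lemma 5.

(b) Take $K\ge20/\eta^2$. A *window* is a time interval whose length is the largest multiple of $T$ not exceeding $\eta/\epsilon$. We work on the event that the population remains intact.

First, for $K\epsilon\le B\le2h_*$,

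$$h_t\ge B\quad\Longrightarrow\quad h\ge(1-2\eta)B\ \text{ during the next }\eta/\epsilon\text{ steps}.\tag{14}$$

Indeed, apply (8) between a first violation and the last preceding time with $h\ge B$. The loss is at most $1.4\eta(B+6\epsilon)+9\epsilon<2\eta B$.

Now suppose a window starts at time $t$ with $h\ge B$ on $\Gamma_t$, where $K\epsilon\le B\le h_*$. We claim that it ends with $h\ge e^{\Lambda\eta}B$ on the whole curve, except with conditional probability at most

$$e^{-\eta^3B/(4\epsilon)}+V_te^{-\kappa/\epsilon}.\tag{15}$$

Since $h$ varies by $o(\epsilon)$ along a curve, it suffices to reach $e^{\Lambda\eta}B+\epsilon$ on the actual trajectory.

If $h$ reaches $(1+5\eta)B$ in the window, this follows from (14) and $\Lambda<1.1$. Otherwise the window is covered by a run at level $2B$, with $h\ge(1-3\eta)B$ on all its curves. By Lemma 6, a fraction at least $1-\eta$ of its blocks is good, apart from the second term in (15).

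By Lemma 7, the successes in successive good blocks dominate independent Bernoulli trials. Here we append independent trials if the conditions of that lemma cease to hold. Chernoff's bound gives

$$\mathcal N\ge(1-O(\eta))\frac{\eta wB}{\epsilon Z},$$

apart from the first term in (15). By (8), the final value of $h$ is at least

$$B+\eta B\left(\frac{w^2}Z-w-O(\eta)\right)-9\epsilon\ge e^{\Lambda\eta}B+\epsilon,$$

provided $\eta$ is small in terms of $\Lambda_0-\Lambda$. This proves the claim.

Apply it in successive windows with the levels $\min(Be^{\Lambda\eta k},h_*)$, and sum (15) using (9). Together with (14), this shows that for some $C_\eta$ depending only on $\eta$ and $\Lambda$,

$$
\begin{aligned}
&\mathbb P\Big(\text{intact at }t+n,\text{ and }h_{t+k}<\tfrac34\min(Be^{\Lambda\epsilon k},h_*)\text{ for some }k\le n\ \Big|\ \mathcal F_t\Big)\\
&\qquad\le C_\eta e^{-\eta^3B/(4\epsilon)}+C(V_t+n)e^{-\kappa/\epsilon}.
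\end{aligned}\tag{16}
$$

For later use, take $K$ so large that the first term is at most $1/3$.

For $h_0\ge K\epsilon$, assertion (b) follows from (16), Lemma 5 and $\Delta\ge h-8s$. For smaller $h_0$ it is vacuous once $C_*\ge e^{\kappa K}$.

(c) By (3), on an interval $[n_0,n_1)$,

$$\sum\delta_t=\sum(h_t+f_t)-\sum(1-g_t)u_t+u_{n_0}-u_{n_1}.$$

Also $|\sum u_t|=|h_{n_1}-h_{n_0}|/\epsilon\le4/\epsilon$. The average of $\delta_t$ is therefore at least

$$h_*/2-C(\beta+s)-\frac{C}{\epsilon(n_1-n_0)}.$$

This is at least $h_*/4$ for small $\beta_*,\epsilon_*$ and large $C_*$. ∎

The initial perturbation need not be supplied externally.

**Theorem 2.** *The constants in Theorem 1 can be chosen, together with $\chi>0$, so that the following also holds. Keep its assumptions on $j,\beta,\epsilon$, let $N\ge1/p_*$, and suppose*

$$e^{-\kappa/(2\epsilon)}\le s\le\epsilon^2 .$$

*Start from exact synchrony, that is, from (6) with $h_0=0$. With probability at least $\pi_N>0$, there is a set $E$ of $\lfloor p_*N\rfloor$ neurons such that*

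$$\Delta_t(E)\ge h_*/2\qquad\text{for }2\chi/s\le t\le3\chi/s,$$

*and the firing rates of the two groups on this interval differ by at least $h_*/4$. The constant $\pi_N$ depends on $N$ and the noise law, but not on $\epsilon$ or $s$.*

*Proof. Step 1: the first split.* Until the neurons first fail to fire together, Lemmas 4 and 5 apply with $E$ empty. Consider a block starting at a time $n\le\chi/s-T$, with $\chi$ small. With probability at least $\frac12$, the population is then intact, $V_n\le L$, and $b_l$ is within $r'$ of $[b_-,b_+]$.

By (13), a subarc of $\Gamma_n$ crosses the threshold at some time $t\in(n,n+T)$. Omit the last noise increment, consider the point with $v_l=0$, and let $E$ consist of the $\lfloor p_*N\rfloor$ neurons with the highest potentials there.

With probability at least $\varpi^N$, where $\varpi>0$ depends on the noise law, that increment has $\xi_i\ge\frac12$ on $E$ and $\xi_i\le-\frac12$ elsewhere. Exactly the neurons of $E$ then fire on a subarc of length at least $s/2$. This subarc has conditional probability at least $2^{-T}s$.

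These first-split events are disjoint for different blocks. Their union has probability at least $\chi\varpi^N2^{-T}/(4T)$.

Condition on such a split, and choose $e\in E$ and $l\notin E$. It remains to bound the conditional probability of the conclusion from below.

*Step 2: the groups stay intact.* In the limiting system, the groups subsequently follow $z_k^-$ and $z_k^-+u_{t+k}$, with $u_{t+k}$ rational. Neither vanishes, by Lemma 2(a). So for small parameters the curve is not cut again for $n_*$ steps, and

$$V_{t+n_*}\le C\,1.28^{-n_*}/s.$$

By Lemma 5, intactness is lost before time $3\chi/s$ with probability at most

$$C(1.28^{-n_*}+\chi).\tag{17}$$

*Step 3: reaching $K\epsilon$.* Start a run at level $A=(K+2)\epsilon$ at time $t+1$, and follow it for at most $n_2=\lfloor1/(10A)\rfloor$ steps. We have $u_t,h_t=O(s)$, and $t$ is an extra spike. Hence (8) gives, up to and including the end of the run,

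$$h\ge(1.39\,\mathcal N-0.2-4|u|)\,\epsilon,\qquad\mathcal N\ge1.$$

This has three consequences.

- At the start of each good block, $h\ge\epsilon$ on the curve.
- If the run ends with the population intact, then $h\ge K\epsilon$ on the curve.
- The run cannot survive $K+5$ extra spikes.

By Lemma 6 and the lower bound on $s$, with $\kappa$ small, the probability that the run lasts $n_2$ steps with fewer than $n_2/(2T)$ good blocks tends to zero with $\epsilon$. By Lemma 7, each good block succeeds with probability at least $T\epsilon/2$.

The comparison binomial variable converges, as $\epsilon\to0$, to a Poisson variable of mean $1/(40(K+2))$. Thus the run ends within $n_2$ steps with probability at least $3\pi_0$, where $\pi_0>0$ depends only on $K$.

*Step 4: growth.* Apply (16) with $B=K\epsilon$ at the end of the run. Its first term is at most $1/3$. The expectation of its second term tends to zero, by (9) and the lower bound on $s$. Choose $n_*$ and $\chi$ so that (17) is at most $\pi_0/2$.

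With conditional probability at least $\pi_0$, the population therefore stays intact and $h$ obeys the lower bound in (16) until $3\chi/s$. That bound saturates after $O(\epsilon^{-1}\log\epsilon^{-1})$ steps, which is less than $\chi/s$. Theorem 1(c) gives the difference in rates. ∎

## V. Summary and discussion

In the regime considered, the population (1) passes a uniform linear test for synchrony and still separates into groups with different firing rates. The critical size of a perturbation in $y$ is of order $\beta\epsilon$, which is the effect of a single reset. Of the two terms in $\Lambda_0=w^2/Z-w$, the negative one is the contraction measured by the Lyapunov exponent. The positive one comes from extra spikes and is proportional to the invariant density at the threshold.

After separation, the recovery variables form two peaks of width $O(\sigma)$, and their variance is at least $\beta^2p(1-p)h_*^2/4$. At fixed $p$, Theorem 1 gives this bound uniformly in $N$, $\epsilon$ and $\sigma$. A single Gaussian does not describe this state, and its failure here is not a finite-size effect.

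The results have several limits. The values of $J$ lie within $O(\beta)$ of $d$, away from the excitability transition simulated in [2], so we make no claim about those simulations. The bounds $\beta_*$ and $\epsilon_*$ are not explicit, and we do not claim that $\epsilon=10^{-2}$ is covered. We prove only lower bounds on the growth rate and the lifetime. Finally, the bound $\pi_N$ in Theorem 2 decays exponentially with $N$, and it remains open whether noise triggers the splitting with probability bounded below uniformly in $N$.

## Appendix

We prove Lemma 2. Throughout, $b\in[0.295,0.3015]$.

**The density.** We use Parry's formula [15]. Writing $\mathbf 1_{<z}$ for the indicator of $(-\infty,z)$, put

$$\phi_b=\sum_{n\ge1}q^{-n}\big(\mathbf 1_{<z_n^-}-\mathbf 1_{<z_n^+}\big),\qquad Z(b)=\int\phi_b=\sum_{n\ge1}q^{-n}(z_n^--z_n^+).$$

Every bounded orbit satisfies $z_1=\sum_{n\ge1} q^{-n}(H(z_n)-b)$. Subtracting these identities for the two orbits gives

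$$\sum_{n\ge1}q^{-n}\big(H(z_n^-)-H(z_n^+)\big)=1.\tag{18}$$

Moreover,

$$q\,\mathcal P\mathbf 1_{[b-1,z)}=\mathbf 1_{<F_bz}-\mathbf 1_{<F_b(b-1)}+H(z)(\mathbf 1_{<b}-\mathbf 1_{<b-1}).$$

Together these show that $\mathcal P\phi_b=\phi_b$. So $\phi_b/Z(b)$ is the invariant density whenever $Z(b)>0$.

The first ten iterates at the two ends of the parameter interval, rounded to four decimals, are as follows.

| $n$ | $z_n^-$, $b=0.295$ | $z_n^+$, $b=0.295$ | $z_n^-$, $b=0.3015$ | $z_n^+$, $b=0.3015$ |
|---|---|---|---|---|
| 1 | 0.2950 | −0.7050 | 0.3015 | −0.6985 |
| 2 | −0.3267 | −0.6092 | −0.3118 | −0.5943 |
| 3 | −0.1239 | −0.4863 | −0.0984 | −0.4607 |
| 4 | 0.1360 | −0.3286 | 0.1753 | −0.2894 |
| 5 | −0.5305 | −0.1265 | −0.4737 | −0.0696 |
| 6 | −0.3854 | 0.1328 | −0.3060 | 0.2122 |
| 7 | −0.1993 | −0.5346 | −0.0910 | −0.4263 |
| 8 | 0.0394 | −0.3907 | 0.1848 | −0.2453 |
| 9 | −0.6544 | −0.2061 | −0.4615 | −0.0131 |
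| 10 | −0.5443 | 0.0307 | −0.2903 | 0.2847 |

The signs agree at the two ends. By induction on $n$, these iterates are affine in $b$ and have constant sign on the whole interval.

**Part (a).** The first ten terms of $Z(b)$ are therefore independent of $b$, and their sum is $1.08406\ldots$ The remainder has modulus at most $q^{-10}/g=0.29404\ldots$ Hence $0.79\le Z(b)\le1.379$.

Each $z_n^\pm$ equals $b(q^n-1)/g$ plus a rational number, so it is irrational when $b$ is. For such $b$, the series for $\phi_b$ is continuous at $0$, and $\phi_b(0)=1$ by (18).

**Part (b).** Let $\psi(v)=\frac12(v+0.2375)^2$, so that $0\le\psi\le0.146$ on $[b-1,b]$. Then

$$Z(b)\big(M(b)+0.2375\big)=\sum_{n\ge1}q^{-n}\big(\psi(z_n^-)-\psi(z_n^+)\big).$$

Continuing the rational iterations to $n=24$ gives the following.

| $b$ | times with $z_n^-\ge0$ | times with $z_n^+\ge0$ | sum of 24 terms, rounded |
|---|---|---|---|
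| 0.295 | 1, 4, 8, 13, 19, 23 | 6, 10, 16, 19, 24 | −0.0026 |
| 0.3015 | 1, 4, 8, 12, 16, 19, 23 | 6, 10, 13, 17, 22 | 0.0027 |

The remainder has modulus at most $0.146\,q^{-24}/g<0.0014$. Therefore

$$M(0.295)<-0.2375<M(0.3015).$$

The function $M$ is continuous. Indeed, the densities have uniformly bounded variation, any $L^1$ limit along a convergent sequence of parameters is invariant for the limiting map, and the invariant density is unique.

Consider the interior parameters having no neighborhood on which $M$ is nonincreasing. This set is relatively closed. It is nonempty by the last inequality, and it has no isolated points by continuity. It is thus uncountable, and we take $b_0$ to be an irrational member.

**Part (c).** On $[0,0.01]$, the first ten terms of $\phi_b$ sum to

$$q^{-1}+q^{-4}+q^{-8}-q^{-6}-q^{-10}>0.978,$$

so $\phi_b>0.68$ there. Everywhere, $\phi_b\le1/g<3.54$.

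For $v\in[0,0.01]$, the first table shows that $F^kv=z_k^++q^kv$ for $1\le k\le8$. It also shows that $F^2v<-0.57$ and that $|F^kv|>0.3^{k-2}$ for $3\le k\le8$. By invariance of $\phi_{b_0}$,

$$\int_{\mathcal B}\phi_{b_0}\ge0.0068-3.54\sum_{k\ge9}2\cdot0.3^{k-2}>0.004 .$$

This completes the proof of Lemma 2. ∎
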